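\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.5in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\wtnew}{w^\mathrm{new}}

\title{The RiteWeight Fixed Point: A Short Proof Without Rank Calculations or Communicating Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}
Short molecular dynamics trajectories usually have to be reweighted before they represent a steady state. The RiteWeight algorithm of Kania, Webber, Simpson, Aristoff, and Zuckerman does this by repeatedly solving a small Markov model on random clusters. Its authors proved that, for clusters cut out by random hyperplanes, the weights are a fixed point exactly when they are stationary for the microstate transition matrix. This note gives a simpler proof under the same hypotheses. If stationarity fails, a single cut isolates the outermost microstate where it fails from the other such microstates, and the weights must change. If stationarity holds, completing a square shows that the weights cannot change. The proof is self-contained and does not use the classification of states of a Markov chain.

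\section*{Significance}
RiteWeight only ever solves coarse models, yet its fixed point has no coarse-graining error. This fact is the main theoretical support for the method. Here it is derived directly from two balance equations, one for the weights before an update and one for the weights after it.

\section{Introduction}

Free energies and rates are computed from a stationary distribution, which simulation data rarely follow. A Markov model on fixed clusters can adjust the total weight of each cluster, but it leaves errors inside the clusters untouched. Kania et al.\ \cite{kania} addressed this problem with RiteWeight, which draws new clusters for every update. Their Theorem~1 identifies the fixed point of the algorithm. A later review reports that convergence from general initial weights remains open \cite{aristoff}.

The closest earlier work is the original proof \cite{kania}, and no other proof is known to the present author. To show that stationary weights are fixed, it characterizes uniqueness of a stationary measure by closed communicating classes and transfers this property from microstates to clusters. For the converse, it forms the incidence matrix of all clusters that can occur. It then orders all the microstates along a generic direction and uses the cuts between consecutive microstates to show that the matrix has full rank.

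The proof given here replaces the first argument with one algebraic identity and the second with one cut. It keeps two observations from \cite{kania}: a fixed point balances the flow through every cluster, and only the first hyperplane of the tessellation matters.

The other ingredients are classical. That half-spaces determine a measure is the Cram\'er--Wold theorem \cite{cramer}, and R\'enyi studied the case of finitely many point masses \cite{renyi}. Exposing a farthest point with a hyperplane is a standard device in convexity, associated with Straszewicz \cite{straszewicz}. The sum of squares below is, up to a factor of two, the usual Dirichlet form of a Markov chain \cite{montenegro}. Last, on microstate weights the RiteWeight update is the coarse correction step of iterative aggregation/disaggregation, where uniqueness of the coarse solution is obtained from irreducibility \cite[Lemma~1]{earle}. These works are cited for credit, and none of their results is assumed.

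The next section recalls the algorithm and outlines the argument. The discussion compares the two proofs. The appendix contains the precise statement and the complete proof.

\section{RiteWeight Algorithm}

The data are $N$ trajectory segments. Segment $i$ starts at a microstate $i_1$, ends at a microstate $i_2$, and carries a weight $w_i \geq 0$, with $\sum_i w_i = 1$. Microstates are points of $\mathbb{R}^d$, written $\alpha, \beta$. Clusters are sets of microstates, written $I, J$.

\subsection{The algorithm}

One iteration of RiteWeight \cite{kania} consists of the following steps.
\begin{enumerate}
\item Draw a random partition of the microstates into clusters.
\item Form the cluster weights and the cluster transition matrix $\boldsymbol{T}$:
\begin{equation*}
w_I = \sum_{i_1 \in I} w_i,
\qquad
T_{IJ} = \frac{1}{w_I} \sum_{i_1 \in I,\, i_2 \in J} w_i .
\end{equation*}
\item Find a probability vector $\boldsymbol{\pi}$ with $\boldsymbol{\pi}^\top \boldsymbol{T} = \boldsymbol{\pi}^\top$.
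\item Rescale each segment by the multiplier at its starting point:
\begin{equation}
\label{eq:update}
\wtnew_i = h(i_1)\, w_i,
\qquad \text{where } h(\alpha) = \frac{\pi_I}{w_I} \text{ for } \alpha \in I .
\end{equation}
\end{enumerate}
The analysis does not presuppose that $\boldsymbol{\pi}$ is unique. It applies to any choice made in step~3.

\subsection{Analysis of RiteWeight fixed point}

Call a set of microstates \emph{balanced} if the segments ending in it have the same total weight as the segments starting in it. Stationarity means that every microstate is balanced. Step~3 ensures that every union of clusters is balanced under the new weights.

Suppose some microstates are unbalanced, and take one that is farthest from the origin. A hyperplane can cut it off from the other unbalanced microstates, so that nothing on its side cancels its imbalance. That side is unbalanced before the update and balanced after it, so the weights have changed.

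Suppose instead that every microstate is balanced. Completing a square then shows that the multiplier $h$ is the same at both ends of every segment with positive weight. Rescaling by such a multiplier preserves stationarity, and uniqueness of the stationary measure forces $h = 1$.

\section{Discussion and conclusions}

The original proof is already elementary, and the gain here lies in the steps that are no longer needed. Because the new argument cuts off one unbalanced microstate, it needs no incidence matrix, no almost-sure injectivity of a random projection, no ordering of the state space, and no spanning argument. Because it computes the multiplier directly, it needs neither the theory of communicating classes nor a separate proof that $\boldsymbol{T}$ has a unique stationary measure. What remains is the Cauchy--Schwarz inequality and the expansion of a square.

The proof also shows where each hypothesis enters. Uniqueness of the microstate stationary measure is used only to show that stationary weights are fixed, and that direction holds for every partition. The hyperplanes are used only in the converse, where the cuts after the first may follow any rule. The learning rate $r \in (0,1]$ proposed in \cite{kania} multiplies $\wtnew_i - w_i$ by $r$, so it leaves the fixed points unchanged.

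Like the original theorem, this note concerns fixed points under hyperplane clustering. It makes no claim about convergence, or about the converse direction for the data-centered Voronoi clusters used in practice.

\section*{Appendix: Analysis of RiteWeight fixed point}

The definition, assumptions, and theorem below restate those of \cite{kania}.

\begin{definition}[Fixed point]
The weights $(w_i)_{i=1}^N$ are a fixed point if every partition of positive probability gives $\wtnew_i = w_i$ for all $i$.
\end{definition}

\begin{assumption}[Finite state space]
\label{assume:finite}
The microstates form a finite subset of $\mathbb{R}^d$.
\end{assumption}

\begin{assumption}[Random hyperplane tessellation]
\label{assume:random}
The partition results from one or more rounds of splitting, starting from the whole state space. In each round, a cluster $C$ with two or more microstates is divided into its parts on the two sides of a hyperplane $\{x : x^\top u = \gamma\}$. The direction $u$ is uniform on the unit sphere. Given $u$, the offset $\gamma$ is uniform between $\min_{\alpha \in C} \alpha^\top u$ and $\max_{\alpha \in C} \alpha^\top u$.
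\end{assumption}

The microstate weights $\boldsymbol{\mu}$ and the microstate transition matrix $\boldsymbol{P}$ are
\begin{equation*}
\mu_\alpha = \sum_{i_1 = \alpha} w_i,
\qquad
P_{\alpha\beta} = \frac{1}{\mu_\alpha} \sum_{i_1 = \alpha,\, i_2 = \beta} w_i .
\end{equation*}
As in \cite{kania}, the definition of $\boldsymbol{P}$ presupposes $\mu_\alpha > 0$ for every $\alpha$. Stationary measures are normalized to be probability vectors.

\begin{theorem}[RiteWeight fixed point \cite{kania}]
Let Assumptions~\ref{assume:finite} and~\ref{assume:random} hold, and suppose $\boldsymbol{P}$ has exactly one stationary measure. The weights $(w_i)_{i=1}^N$ are a fixed point if and only if $\boldsymbol{\mu}^\top \boldsymbol{P} = \boldsymbol{\mu}^\top$.
\end{theorem}

\begin{proof}
Set $\boldsymbol{\rho}^\top = \boldsymbol{\mu}^\top \boldsymbol{P} - \boldsymbol{\mu}^\top$. For a function $f$ on the microstates, write $\Delta_i f = f(i_2) - f(i_1)$. Grouping segments by their endpoints gives
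\begin{equation}
\label{eq:old}
\sum_i w_i \, \Delta_i f
= \sum_{\alpha,\beta} \mu_\alpha P_{\alpha\beta} \bigl(f(\beta) - f(\alpha)\bigr)
= \sum_\beta \rho_\beta f(\beta).
\end{equation}
If $f$ has a constant value $f_I$ on each cluster $I$, then $\boldsymbol{\pi}^\top \boldsymbol{T} = \boldsymbol{\pi}^\top$ likewise gives
\begin{equation}
\label{eq:new}
\sum_i \wtnew_i \, \Delta_i f
= \sum_{I,J} \pi_I T_{IJ} (f_J - f_I)
= 0.
\end{equation}

First suppose $\boldsymbol{\rho} = \boldsymbol{0}$. Take any partition, and let $h$ be the multiplier in \eqref{eq:update}. Since $(b-a)^2 = (b^2 - a^2) - 2a(b-a)$, equations \eqref{eq:old} and \eqref{eq:new} yield
\begin{equation*}
\sum_i w_i (\Delta_i h)^2
= \sum_i w_i \, \Delta_i (h^2) - 2 \sum_i \wtnew_i \, \Delta_i h
= 0.
\end{equation*}
Hence $h(\alpha) = h(\beta)$ whenever $P_{\alpha\beta} > 0$, and so $\sum_\alpha h(\alpha) \mu_\alpha P_{\alpha\beta} = h(\beta) \mu_\beta$. Thus $(h(\alpha)\mu_\alpha)_\alpha$, which has total mass $\sum_I \pi_I = 1$, is a stationary measure of $\boldsymbol{P}$. By uniqueness it equals $\boldsymbol{\mu}$, so $h = 1$ and the weights are unchanged.

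Next suppose $\boldsymbol{\rho} \neq \boldsymbol{0}$. Its entries sum to zero, so $D = \{\beta : \rho_\beta \neq 0\}$ has at least two points. Choose $\alpha \in D$ of largest Euclidean norm. For $u = \alpha / \lVert \alpha \rVert$, the Cauchy--Schwarz inequality and its equality case give
\begin{equation*}
\max_{\beta \in D \setminus \{\alpha\}} \beta^\top u < \alpha^\top u .
\end{equation*}
This strict inequality persists for all nearby directions $u$. Given any such direction, the offset of the first cut falls between these two numbers with positive probability. Later cuts only refine the partition, so some partition of positive probability has a union of clusters $H$ with $H \cap D = \{\alpha\}$. When $f$ is the indicator function of $H$, the sum \eqref{eq:old} equals $\rho_\alpha \neq 0$, while the sum \eqref{eq:new} equals $0$. This partition therefore changes the weights.
\end{proof}

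\end{document}
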